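# Learning nonlinear causal cyclic models with generic hidden confounding from one unknown non-smooth shift intervention

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear equilibrium models with feedback and hidden confounders, observed once without intervention and once or more under random shift interventions. The mechanisms, the noise distribution, the targets and the shift distributions are all unknown. We show that all of them are identifiable if every variable is shifted at least once, so that a single experiment can suffice for any number of variables. The result needs sufficiently smooth mechanisms with cycle-product below one, exponential tails, and independent shifts whose densities have a jump, a kink or a similar singularity. It holds for almost every noise density, in the sense of an arbitrarily small random perturbation of finite smoothness. Competing models may have arbitrary noise and arbitrary independent shifts. We also prove that the mechanisms depend Hölder continuously on the observed distributions at the true model. A minimum distance estimator therefore converges at a polynomial rate, with a small exponent, and recovers the graph. Examples show that the conditions on the targets, the shifts and the noise cannot be dropped.

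## 1 Introduction

Feedback, hidden common causes and nonlinear responses often occur together, and the experiments available to separate them rarely have known targets. We consider equilibrium data from environments $j=0,\dots,J$ that satisfy

$$x^j=f(x^j)+c^j+e^j,\qquad x^j\in\mathbb R^p,\quad p\ge2. \tag{1}$$

The causal graph has an edge $l\to k$ if $\partial_lf_k\not\equiv0$, and it may contain cycles. The noise $e^j$ has the same law in all environments. Its coordinates may be dependent, which accounts for hidden variables. Environment $0$ is observational, so $c^0=0$. In the others, a random shift $c^j$ of unknown law acts on an unknown set of variables.

Rothenhäusler, Heinze, Peters and Meinshausen [1] solved the linear case $f(x)=Bx$. Their method, backShift, identifies $B$ from covariance differences among three or more suitable environments. It assumes $\mathit{CP}(B)<1$, where the cycle-product $\mathit{CP}(B)$ is the largest absolute product of entries of $B$ along a directed cycle of length at least two. Related linear methods are given in [2, 3]. For nonlinear $f$, the noise no longer cancels from covariance differences, and finitely many moments cannot determine a function. A single environment is compatible with every $f$, because the noise law is free.

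Existing nonlinear results give up at least one feature of this setting. Generic identifiability is known for additive noise models with independent noise [4], including bivariate cyclic models with Gaussian noise [5]. With cycles and confounders, the methods of [6, 7] recover equivalence classes. The authors of [7] leave open which targets of surgical interventions allow full recovery. Unknown targets and cycles are treated in [8], without confounders and again up to equivalence. Three environments identify nonlinear models in [9, 10], provided there are neither cycles nor confounders. The nonlinear ICA theory of [11] uses independent sources and a number of environments that grows with $p$. The results on simultaneous equations in [12, 13] allow cycles and dependent noise, but use an observed continuous instrument for each equation.

Here we keep cycles, confounding, nonlinearity and unknown interventions together. For smooth mechanisms, singular shift densities, exponential tails and generic noise, one experiment that reaches all variables identifies model (1). It does so stably enough to give a polynomial rate of estimation. Gaussian shifts are not covered. Genericity also means that nothing is asserted about any one prescribed noise law.

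The proof compares two sizes. A wrong mechanism can fit the data only if the noise density, a function of $p$ variables, obeys a large number of linear constraints. The competing mechanisms and shift laws are too few for this to happen by chance. Such a comparison of metric entropies goes back to the work of Vitushkin and Kolmogorov on superpositions of functions, see [15]. We also use the link between entropy and Gaussian small balls from [16], and genericity in the spirit of prevalence [17]. The contrast between kinks and smooth maps is exploited in [14], for independent sources and analytic mixing. The main new step is a commutator identity that removes the competitor's unknown shift law and exposes the second derivatives of the discrepancy between the two models.

Section 2 gives the assumptions and the estimator, and Section 3 the main theorem. Section 4 shows what fails without the assumptions. The proof of the theorem is in the Appendix.

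## 2 Method

### 2.1 Notation

Put $g(x)=x-f(x)$, so that (1) reads $g(x^j)=c^j+e^j$. The laws of $e^j$, $c^j$ and $x^j$ are $\mu$, $\nu_j$ and $P_j$. A tilde marks the corresponding objects of a competing model. We measure errors in the mechanisms by

$$\|u\|=\sup_x e^{-|x|^2}\big(|u(x)|+|Du(x)|\big),$$

which controls the $C^1$ norm on every compact set. The distance $d_{\rm BL}(P,Q)$ is the supremum of $|\int u\,d(P-Q)|$ over $1$-Lipschitz functions with $|u|\le1$.

### 2.2 Assumptions

Fix an integer $s$. A *model* is a tuple $(f,\mu,\nu_1,\dots,\nu_J)$ with the following properties.

**(A)** The map $f$ is $C^s$ and $f(0)=0$. Its derivatives of orders $1,\dots,s$ are bounded, and $I-Df(x)$ has a uniformly bounded inverse. The matrix $Df(0)$ has zero diagonal and $\mathit{CP}(Df(0))<1$. One of two regimes is fixed for all models:

- *No self-loops:* $f_k$ does not depend on $x_k$. We put $d=p-1$.
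- *Nonlinear self-loops:* there is no further restriction. We put $d=p$.

**(B)** The noise has law $\mu$ in every environment and is independent of the shift.

**(C)** The coordinates of each $c^j$ are independent.

We write $\mathcal F_M$ for the maps in (A) whose bounds are at most $M$. By Hadamard's theorem, $g$ is a bi-Lipschitz diffeomorphism, so (1) has a unique solution. The second regime includes non-additive equations $x_k=F_k(x_{-k},c_k+e_k)$ whose inverted form satisfies (A). There, the zero diagonal of $Df(0)$ only fixes the scale of each equation.

Two more assumptions concern the true model only.

**(D)** For some $\beta_0>0$, all $E\,e^{\beta_0|c^j|}$ are finite. Each coordinate $c^j_k$ is either constant or singular in the following sense. Near some point $b$ its law has a density

$$u_0(t)+u_+(t)(t-b)_+^{\alpha-1}+u_-(t)(b-t)_+^{\alpha-1}, \tag{2}$$

where $\alpha>0$, the functions $u_0,u_\pm$ are $C^\infty$, and $u_+(b)e^{\mathrm i\pi\alpha/2}+u_-(b)e^{-\mathrm i\pi\alpha/2}\ne0$. Here $t_+^{\alpha-1}$ means $t^{\alpha-1}1_{t>0}$.

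In the singular case we call $k$ a *target* of environment $j$, of *order* $\alpha$. Let $\kappa$ be an integer bounding all orders. A jump has order one and a kink has order two. Uniform, exponential, Laplace, gamma, beta and truncated Gaussian shifts all qualify. The condition is a local version of ordinary smoothness in deconvolution [18].

**(E)** Fix any probability density $\rho_0$ with $\int e^{\beta_0|z|}\rho_0<\infty$, numbers $\beta>\beta_0$ and $\tau>0$, and an integer $r>p/2$. Let $G$ be the centered stationary Gaussian field with spectral density $(1+|\xi|^2)^{-r}$, and put

$$\rho=\rho_0+wG,\qquad w(z)=\tau e^{-\beta\sqrt{1+|z|^2}}.$$

A statement holds for *almost every noise law* if, almost surely on the event $\rho\ge0$, it holds for the law $\mu$ with density proportional to $\rho$.

The Matérn field $G$ has $C^k$ paths for $k<r-p/2$, and its Cameron–Martin space is the Sobolev space $H^r$, see [19]. Its paths grow more slowly than any exponential. So if $\rho_0$ is bounded below by a positive multiple of $e^{-\beta_1|z|}$ with $\beta_1<\beta$, then $\rho>0$ with probability tending to one as $\tau\to0$.

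### 2.3 Population method

Fix an environment with shift $c$. For a competing mechanism $\tilde f$ and a competing shift $\tilde c$, define

$$h=\tilde g\circ g^{-1},\qquad \mathcal BF(y)=E\,F\big(h(y+c)\big)-E\,F\big(h(y)+\tilde c\big). \tag{3}$$

If the competitor reproduces the data, then $\int\mathcal BF\,d\mu=0$ for every bounded $F$. These constraints are linear in $\mu$.

To see that there are many of them whatever $\tilde c$ is, take $v\in\mathbb R^p$ and put $a=(Dh)^{-1}v$ and $\chi=F\circ h$. Differentiating the second term of (3) along $a$ is the same as replacing $F$ by $\partial_vF$. Also $(\partial_vF)\circ h=a\cdot\nabla\chi$. Hence

$$\mathcal B(\partial_vF)(y)-a(y)\cdot\nabla\mathcal BF(y)=E\big[(a(y+c)-a(y))\cdot\nabla\chi(y+c)\big]. \tag{4}$$

The right-hand side does not involve $\tilde c$. At high frequencies, the singularity (2) extracts from it the derivatives of $a$, and thus the second derivatives of $h$. This will force $h$ to be linear. Assumption (C) and the cycle-product then force $h$ to be the identity.

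### 2.4 Finite-sample estimate

Let $\hat P_j$ be the empirical law of $n$ independent observations from environment $j$. Choose $M$ so large that $f\in\mathcal F_M$. Among all models with $\tilde f\in\mathcal F_M$, take one that minimizes

$$\max_j d_{\rm BL}(\hat P_j,\tilde P_j)$$

up to an error $1/n$, and call its mechanism $\hat f$. The estimated graph contains $l\to k$ if $\sup_xe^{-|x|^2}|\partial_l\hat f_k(x)|>1/\log n$. The estimator uses no knowledge of the targets, the singularities or the noise law. We make no claim about its computational cost.

## 3 Identifiability

Put $A=r+p(\kappa+1)+5$. We require

$$s\ \ge\ \max\Big\{p(\kappa+13)+5,\ \frac{d}{p-1/2}\,A\Big\}. \tag{5}$$

For any $r$, this holds once $s$ is large. Without self-loops, the factor in front of $A$ is below one. Then (5) also holds for $r=s+p$ and all large $s$, so the noise density may be as smooth as the mechanisms.

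**Theorem 1.** *Fix $f$ and $\nu_1,\dots,\nu_J$ satisfying (A)–(D), assume (5), and suppose that every variable is a target in at least one environment. Then the following holds for almost every noise law in the sense of (E).*

*(i) The true model is the only model that generates $P_0,\dots,P_J$.*

*(ii) For every $M$ there is $C<\infty$ such that every model with $\tilde f\in\mathcal F_M$ satisfies*

$$\|\tilde f-f\|\le C\Big(\max_j d_{\rm BL}(P_j,\tilde P_j)\Big)^{\gamma},\qquad \gamma=\frac1A\min\Big\{\frac1{36p},\frac{\beta_0}{\beta}\Big\}.$$

One null set serves for all competitors, and these need only satisfy (A)–(C). The constant $C$ depends on $M$ and on the true model, including its noise law. Part (i) identifies the graph, the mechanisms, the confounded noise law, and the targets and laws of all shifts.

**Corollary 2.** *Under the conditions of Theorem 1, for almost every noise law,*

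$$\|\hat f-f\|=O_P\big((n^{-1/p}\log n)^\gamma\big),$$

*and the estimated graph is correct with probability tending to one. In particular, this holds with two environments if the one experiment targets all variables.*

*Proof.* The $P_j$ have moments of all orders, so $E\,d_{\rm BL}(\hat P_j,P_j)=O(n^{-1/p}\log n)$ by [20, Theorem 1]. The true model is a candidate in the minimization. The fitted laws are therefore within $2\max_jd_{\rm BL}(\hat P_j,P_j)+1/n$ of the $P_j$, and Theorem 1(ii) applies. The threshold $1/\log n$ tends to zero more slowly than the resulting error. ∎

## 4 Examples of non-identifiability

**A variable that is never a target.** Let $k$ be such a variable and let $l\ne k$. Replace $g_l$ by $(g_l+tg_k)/(1+t\,\partial_lg_k(0))$, and apply the same linear map to the noise and the shifts. As $c_k^j$ is constant, (C) is preserved. For small $t\ne0$ this is a different model with the same distributions, whatever the noise law. In the regime without self-loops, the construction needs $\partial_lf_k$ to be constant, which holds if $l$ is not a parent of $k$. The condition on the targets is thus necessary when self-loops are allowed. Without self-loops, it is necessary whenever no variable has all the others as parents.

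**Gaussian shifts.** Let $f$ be linear, $J=1$, and $c^1\sim N(0,D)$ with $D$ diagonal and positive definite. Multiply the equation $g(x)=c+e$ by $D^{1/2}OD^{-1/2}$, where $O\ne I$ is a rotation close to $I$. Then rescale the rows to restore the unit diagonal. This gives a second model for every noise law, in line with the need for three environments in [1]. So the singularity in (D) cannot simply be omitted.

**An exceptional noise law.** Let $p=2$, $J=1$ and $f=0$. Put $V(t)=-2\log(1+e^{-t})$. Let $e_1$ have density $V'(t)e^{V(t)-t}$, and let $e_2=V(e_1)+Z$ with $Z$ independent and logistic. Let $c_1,c_2$ be standard exponential. In the experiment, $(e_1,x_1)$ has density $e^{-z}(e^V)'(t)1_{t<z}$ at $(t,z)$. Hence $Y=V(x_1)-V(e_1)$ is standard exponential and independent of $x_1$, and

$$x_2=V(x_1)+Z+(c_2-Y).$$

Without intervention, $x_2=V(x_1)+Z$. Both distributions are therefore also generated by an unconfounded model with $\tilde f_2=V(x_1)-V(0)$, whose second shift has the law of $c_2-Y$. So "almost every" cannot be replaced by "every", even for positive analytic densities.

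**Self-loops with smooth noise.** Let $d=p\ge3$ and $J=1$. Suppose the noise density $\rho$ is positive, with bounded continuous derivatives up to order $s+1$. The ratio $u=(\rho*\nu_1)/\rho$ is not constant. For three suitable coordinates and a suitable $\psi\in C_c^\infty(\mathbb R^p\setminus\{0\})$, the field $\rho^{-1}\nabla u\times\nabla\psi$ in those coordinates is nonzero. Its flow $h_t$ preserves $u$ and the measure $\rho\,dz$. So $h_t\circ g$ defines another model with the same distributions. With self-loops, some upper bound on $r$ in terms of $s$, as in (5), is therefore needed.

## 5 Conclusion

For smooth mechanisms, singular shifts, exponential tails and generic noise, unknown shift interventions identify nonlinear cyclic models with hidden confounding. Two environments can suffice, and estimation is possible at a polynomial rate. We have not optimized the exponent or the smoothness bound (5). Efficient algorithms, and the case without an observational environment, are not addressed here.

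# Appendix

## A Identifiability and stability – Proof of Theorem 1

Fix $M$ and an environment $j\ge1$, with shift $c$ and target set $S$. For $k\in S$, let $b_k$ and $\alpha_k$ be the location and order of the singularity. For $k\notin S$, let $b_k$ be the constant value of $c_k$. For a large integer $\lambda$, put

$$\varepsilon=\lambda^{2-A},\qquad \sigma=\lambda^{-1/(12p)},\qquad R=\beta^{-1}\log\lambda,\qquad L=\log^2\lambda .$$

A *pair* $\vartheta=(\tilde f,\tilde\nu)$ consists of $\tilde f\in\mathcal F_M$ and any product probability measure $\tilde\nu$. It defines $h$ and $\mathcal B$ by (3). We have $h(0)=0$. The derivatives of $h$ of orders $1,\dots,s$ and the matrix $(Dh)^{-1}$ are bounded uniformly in $\vartheta$.

Let $\mathcal T$ be the set of smooth complex functions $F$ supported in the ball of radius $L$ whose partial derivatives of order $k$ are bounded by $\lambda^k$, for $0\le k\le2A$. Define a seminorm on $L^1(\mathbb R^p)$ by

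$$|\phi|_\vartheta=\sup_{F\in\mathcal T}\Big|\int\phi\,\mathcal BF\Big|\ \le\ 2\|\phi\|_1 .$$

Finally, put

$$\Gamma^l_{kq}=\big((Dh)^{-1}\partial_k\partial_qh\big)_l,\qquad \Lambda_q(z,\xi)=\sum_{k\in S}\sum_{l=1}^p\alpha_k\,\frac{\xi_l}{\xi_k}\,\Gamma^l_{kq}(z).$$

We call $\vartheta$ *curved* if $|\Lambda_q(z,\xi)|\ge\sqrt\sigma$ for some $q$, some $|z|\le R$ and some $\xi\in[1,2]^p$.

In A.1–A.3, the constants and the meaning of "large $\lambda$" do not depend on $\vartheta$ or on $G$.

### A.1 Counting the competitors

**Lemma 3.** *For large $\lambda$, the pairs can be divided into at most $\exp(\lambda^{p-1/3})$ cells such that any two pairs in one cell satisfy*

$$|\mathcal BF(y)-\mathcal B'F(y)|\le C\lambda^{1-A}\qquad\text{for all }F\in\mathcal T,\ |y|\le L .$$

*Proof.* First record $\tilde f$ up to a uniform error $\lambda^{-A}$ on the cube $[-C_1L,C_1L]^p$. A bounded subset of $C^s([0,1]^d)$ has uniform $t$-entropy $O(t^{-d/s})$ [15]. Each $\tilde f_k$ is a function of $d$ variables. We apply the bound on each unit cube, after recording the value at one corner. By (5), the logarithm of the number of possible records is at most

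$$CL^d\lambda^{dA/s}\le CL^d\lambda^{p-1/2}.$$

Choose $C_1$ so that $h$ is then known up to $C\lambda^{-A}$ on a ball that contains $\{|y|\le L\}$ and the supports of all functions $F\circ h$. This is possible because $g$ and $h$ are uniformly bi-Lipschitz and fix the origin. As $F$ is $C\lambda$-Lipschitz, changing $\tilde f$ within a record changes $\mathcal BF(y)$ by at most $C\lambda^{1-A}$.

Next cut $[-C_2L,C_2L]$ into intervals $I$ of length $\lambda^{-3/2}$, with left endpoints $t_I$. For each marginal $\tilde\nu_k$, record the numbers

$$\int_I\big(\lambda(t-t_I)\big)^i\,\tilde\nu_k(dt)\in[0,1],\qquad 0\le i<2A,$$

up to an error $\lambda^{-A-1}$. The logarithm of the number of records is at most $CL\lambda^{3/2}\log\lambda$.

Let $|y|\le L$. As a function of $\tilde c_k$ alone, $F(h(y)+\tilde c)$ is supported in $[-C_2L,C_2L]$ if $C_2$ is large. On each $I$ it differs from its Taylor polynomial of degree $2A-1$ by at most $C(\lambda\cdot\lambda^{-3/2})^{2A}=C\lambda^{-A}$. There are at most $\lambda^2$ intervals, so the record determines its $\tilde\nu_k$-integral up to $C\lambda^{1-A}$. Since $\tilde\nu$ is a product measure, we can exchange the marginals one at a time. The total count follows from $3/2\le p-1/2$. ∎

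### A.2 The shift at high frequencies

Let $0\le\zeta_0\le1$ be smooth and equal to one on $[-t_0,t_0]$. Take its support so small that (2) holds on $b_k+\operatorname{supp}\zeta_0$ for each $k\in S$. Put

$$m_k(t)=E\big[\zeta_0(c_k-b_k)e^{\mathrm it(c_k-b_k)}\big],\qquad m(\omega)=\prod_{k\in S}m_k(\omega_k).$$

Also put $\bar\alpha=\sum_{k\in S}\alpha_k\le p\kappa$ and $s_1=p(\kappa+1)+3$.

**Lemma 4.** *For large $\lambda$ and $\omega\in[\lambda/2,3\lambda]^p$ we have $|m(\omega)|\asymp\lambda^{-\bar\alpha}$. For every $U\in C^{s_1}$ supported in $[-t_0,t_0]^p$,*

$$E\big[U(c-b)e^{\mathrm i\omega\cdot(c-b)}\big]=m(\omega)\Big(U(0)+\mathrm i\sum_{k\in S}\frac{\alpha_k}{\omega_k}\partial_kU(0)+O\big(\lambda^{-2}\|U\|_{C^{s_1}}\big)\Big).$$

*Proof.* For $u\in C_c^\infty(\mathbb R)$ and $\alpha>0$, the endpoint expansion of Fourier integrals [21, §2.8] gives

$$\int_0^\infty u(x)x^{\alpha-1}e^{\mathrm itx}dx=u(0)\,\Gamma(\alpha)e^{\mathrm i\pi\alpha/2}\,t^{-\alpha}+O(t^{-\alpha-1}),\qquad t\to\infty,$$

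where $\Gamma(\alpha)$ is Euler's function. Apply this and its complex conjugate to (2), with exponents $\alpha_k$, $\alpha_k+1$ and $\alpha_k+2$. The term $u_0$ contributes a rapidly decaying function. For some $\varkappa_k\ne0$ we obtain

$$m_k^{(i)}(t)=\frac{d^i}{dt^i}\big(\varkappa_kt^{-\alpha_k}\big)+O(t^{-\alpha_k-i-1}),\qquad i=0,1,2.$$

Thus $|m(\omega)|\asymp\lambda^{-\bar\alpha}$, and $\partial_km(\omega)=-\alpha_km(\omega)/\omega_k+O(\lambda^{-\bar\alpha-2})$ for $k\in S$. Moreover, for all $t\in\mathbb R^p$,

$$|m(\omega+t)-m(\omega)-t\cdot\nabla m(\omega)|\le C\lambda^{-\bar\alpha-2}(1+|t|)^{\bar\alpha+2}.$$

For $|t|\le\lambda/4$ this is Taylor's theorem. For larger $t$, the left-hand side is at most $C|t|/\lambda$, which suffices.

Write $U(x)=\int\hat U(t)e^{\mathrm it\cdot x}dt$. By independence, the expectation in the lemma equals $\int\hat U(t)m(\omega+t)\,dt$. Insert the expansion of $m$, and use $\int\hat U=U(0)$ and $\int t_k\hat U=-\mathrm i\partial_kU(0)$. The remainder is integrable because $|\hat U(t)|\le C\|U\|_{C^{s_1}}(1+|t|)^{-s_1}$ and $s_1>\bar\alpha+2+p$. ∎

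### A.3 A curved competitor is very unlikely to fit

**Lemma 5.** *For large $\lambda$, every curved pair satisfies*

$$\mathbb P\big(|\rho|_\vartheta\le2\varepsilon\big)\le2\exp\big(-\lambda^{p-1/4}/C\big).$$

*Proof.* Let $q,z_0,\xi$ satisfy $|\Lambda_q(z_0,\xi)|\ge\sqrt\sigma$ as in the definition, and put $y_0=z_0-b$.

**Step 1: smoothing.** Let $\bar h$ be the convolution of $h$ with $\lambda^p\varphi(\lambda\,\cdot)$, where $\varphi\in C_c^\infty$ has integral one and vanishing moments of orders $1,\dots,s$. Then

$$|D^k(\bar h-h)|\le C\lambda^{k-s}\quad(0\le k\le s),\qquad |D^k\bar h|\le C_k\lambda^{k-1}\quad(k\ge1).$$

So $(D\bar h)^{-1}$ is bounded and $\bar h$ is a diffeomorphism. The rescaled map $\lambda\bar h(\cdot/\lambda)$ and its inverse have derivatives of every positive order bounded uniformly in $\lambda$.

Put $v=\partial_q\bar h(z_0)$ and $a=(D\bar h)^{-1}v$. Then $\|a\|_{C^{s-1}}\le C$, and $|D^ka|\le C_k\lambda^k$ for all $k$. Since $a(z_0)$ is the $q$-th unit vector, differentiating $(D\bar h)a=v$ gives

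$$\partial_ka_l(z_0)=-\Gamma^l_{kq}(z_0)+O(\lambda^{-1}). \tag{6}$$

Let $\bar{\mathcal B}$ be the operator (3) with $\bar h$ in place of $h$. It satisfies (4).

**Step 2: wave packets.** Let $\theta\ge0$ be smooth, with integral one and support in the unit ball. Let $\zeta$ be a real smooth function, equal to one near $0$ and supported in $[-t_0/2,t_0/2]^p$. Define

$$\Omega=\{\omega\in\sigma^{-2}\mathbb Z^p:\ |\omega-\lambda\xi|\le\lambda\sigma\},\qquad N=|\Omega|\asymp(\lambda\sigma^3)^p=\lambda^{p-1/4}.$$

For $\omega\in\Omega$, put

$$\phi_\omega(y)=\sigma^{-p}\theta\Big(\frac{y-y_0}\sigma\Big)e^{-\mathrm i\omega\cdot y},\qquad \chi_\omega(z)=\zeta(z-z_0)e^{\mathrm i\omega\cdot(z-b)},\qquad F_\omega=\chi_\omega\circ\bar h^{-1}.$$

By Step 1 and $|z_0|\le R$, both $F_\omega$ and $\lambda^{-1}\partial_vF_\omega$ belong to $C\mathcal T$. Multiplying (4) by $\phi_{\omega'}$ and integrating by parts gives

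$$\begin{aligned}Q_{\omega'\omega}&:=\int\phi_{\omega'}\,\bar{\mathcal B}(\partial_vF_\omega)+\int\operatorname{div}(a\phi_{\omega'})\,\bar{\mathcal B}F_\omega\\&=\int\sigma^{-p}\theta\Big(\frac{y-y_0}\sigma\Big)e^{\mathrm i(\omega-\omega')\cdot y}\,\Psi(y,\omega)\,dy,\end{aligned} \tag{7}$$

where

$$\Psi(y,\omega)=E\Big[(a(y+c)-a(y))\cdot(\mathrm i\omega\zeta+\nabla\zeta)(y+c-z_0)\,e^{\mathrm i\omega\cdot(c-b)}\Big].$$

**Step 3: $Q$ is diagonally dominant.** Let $|y-y_0|\le\sigma$. Apply Lemma 4 to the functions

$$U_l(x)=\big(a_l(y+b+x)-a_l(y)\big)\,\zeta(y-y_0+x),$$

and to the term containing $\nabla\zeta$, which vanishes near $x=0$. This yields

$$\frac{\Psi(y,\omega)}{m(\omega)}=\mathrm i\,\omega\cdot\big(a(y+b)-a(y)\big)-\sum_{k\in S}\sum_{l=1}^p\alpha_k\frac{\omega_l}{\omega_k}\partial_ka_l(y+b)+O(\lambda^{-1}).$$

The first term is purely imaginary and the second is real. We have $|y+b-z_0|\le\sigma$ and $|\omega/\lambda-\xi|\le\sigma$. By (6), the real part is therefore $\Lambda_q(z_0,\xi)+O(\sigma)$. Averaging over $y$ gives

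$$|Q_{\omega\omega}|\ge(\sqrt\sigma-C\sigma)\,|m(\omega)| .$$

By (5), $s-1\ge s_1+12p+1$. So Lemma 4 also applies after up to $12p+1$ differentiations in $y$, and it bounds these derivatives of $\Psi$ by $C\lambda|m(\omega)|$. Integrating by parts in (7) gives

$$|Q_{\omega'\omega}|\le C\lambda|m(\omega)|\,(\sigma|\omega-\omega'|)^{-12p-1},\qquad\omega'\ne\omega.$$

The lattice has spacing $\sigma^{-2}$, and $\sigma^{12p}=\lambda^{-1}$. Hence $\sum_{\omega'\ne\omega}|Q_{\omega'\omega}|\le C\sigma|m(\omega)|$.

**Step 4: many distinguishable perturbations.** Let $\phi=\sum_{\omega'}t_{\omega'}\phi_{\omega'}$ with $t\in\{-1,0,1\}^\Omega$ nonzero. Pick $\omega$ with $t_\omega\ne0$. By Step 3,

$$\Big|\sum_{\omega'}t_{\omega'}Q_{\omega'\omega}\Big|\ge\lambda^{-p\kappa-1/2}.$$

We have $\|\phi\|_1\le C\lambda^p$, $\|\operatorname{div}(a\phi)\|_1\le C\lambda^{p+1}$ and $|\bar h-h|\le C\lambda^{-s}$. Replacing $\bar{\mathcal B}$ by $\mathcal B$ in the first line of (7) therefore changes this sum by at most $C\lambda^{p+2-s}$, which is negligible by (5). It follows that

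$$|\phi|_\vartheta+|\lambda^{-1}\operatorname{div}(a\phi)|_\vartheta\ge\lambda^{-p\kappa-3/2}/C. \tag{8}$$

For $I\subset\Omega$, let $\phi_I=\sum_{\omega\in I}\phi_\omega$. Form the quadruple of the real and imaginary parts of $\phi_I$ and of $\lambda^{-1}\operatorname{div}(a\phi_I)$.

The field $W=wG$ is a centered Gaussian element of $L^1$, with Cameron–Martin norm equivalent to $\|\phi/w\|_{H^r}$. Near $y_0$, the function $1/w$ and its derivatives up to order $r$ are at most $Ce^{\beta R}=C\lambda$. So each member of a quadruple has Cameron–Martin norm at most

$$CN\sigma^{-p/2}\lambda^{r+1}\le C\lambda^{r+p+1}.$$

Dividing by this bound gives $2^N$ quadruples in the Cameron–Martin unit ball. By (8), any two of them differ in some component by at least $\lambda^{5/2-A}/C>10\varepsilon$ in the seminorm $|\cdot|_\vartheta$.

Let $\mathcal N$ be a maximal $5\varepsilon$-separated subset of that ball. Rounding each component to $\mathcal N$ sends different quadruples to different elements of $\mathcal N^4$. Hence $|\mathcal N|\ge2^{N/4}$.

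**Step 5: small balls.** Following [16], we use two standard facts about a centered Gaussian element and a continuous seminorm. Anderson's inequality gives

$$\mathbb P(|\rho_0+W|_\vartheta\le2\varepsilon)\le\mathbb P(|W|_\vartheta\le2\varepsilon).$$

The Cameron–Martin formula gives, for $u$ in the unit ball,

$$\mathbb P(|W-u|_\vartheta\le2\varepsilon)\ge e^{-1/2}\,\mathbb P(|W|_\vartheta\le2\varepsilon).$$

The events on the left are disjoint for $u\in\mathcal N$. Thus $\mathbb P(|\rho|_\vartheta\le2\varepsilon)\le e^{1/2}2^{-N/4}$. ∎

### A.4 The linear part

A matrix is *monomial* if it has exactly one nonzero entry in each row and column. The next lemma is a quantitative form of the identifiability of linear ICA [23]. Hats on measures denote characteristic functions, and $u_1,\dots,u_p$ are the unit vectors.

**Lemma 6.** *Assume (C), (D) and that every variable is a target in some environment. Let $\mathcal K$ be a compact set of invertible matrices and let $\xi_0>0$. Put*

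$$\Phi(H)=\max_{j\ge1}\sup_{|\xi|\le\xi_0}\Big|\hat\nu_j(H^T\xi)-\prod_l\hat\nu_j(\xi_lH^Tu_l)\Big| .$$

*Then every $H\in\mathcal K$ is within $C\Phi(H)$ of a monomial matrix.*

*Proof.* Suppose first that $\Phi(H)=0$. The $\hat\nu_j$ are real analytic, so each $Hc^j$ has independent coordinates. The Darmois–Skitovich theorem [22, Theorem 3.1.1] says that if two linear forms in independent variables are independent, then every variable entering both is Gaussian or constant. The shift at a target is neither. So each column of $H$ has only one nonzero entry, and $H$ is monomial.

If the lemma fails, there are $H_n\to H$ in $\mathcal K$ whose distances $d_n>0$ to the monomial matrices satisfy $\Phi(H_n)=o(d_n)$. By continuity $\Phi(H)=0$, so $H$ is monomial. Let $\Pi_n$ keep only the entries of $H_n$ on the support of $H$. Then $H_n=\Pi_n(I+E_n)$, where $E_n\to0$ has zero diagonal and $d_n\le C|E_n|$. Pass to a subsequence with $E_n/|E_n|\to E\ne0$.

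Fix $j$, and let $\psi_k$ be the logarithm of the characteristic function of $c^j_k$ near zero. The matrix $\Pi_n^T$ only permutes and rescales the axes, so we absorb it into $\xi$. Take logarithms of the two terms in $\Phi(H_n)$, expand to first order in $E_n$, and divide by $|E_n|$. In the limit,

$$\sum_{l\ne k}E_{lk}\,\xi_l\big(\psi_k'(\xi_k)-\psi_k'(0)\big)=0\qquad\text{for }\xi\text{ near }0.$$

Applying $\partial_l\partial_k^2$ gives $E_{lk}\psi_k'''\equiv0$. For a given $k$, choose $j$ in which $k$ is a target. Then $\psi_k'''\not\equiv0$, so $E_{lk}=0$ for all $l$. Hence $E=0$, a contradiction. ∎

### A.5 Completing the proof

**No curved pair fits.** For each $M\in\mathbb N$, each $j$ and each large $\lambda$, choose one curved pair from every cell of Lemma 3 that contains one. These choices do not depend on $G$. By Lemma 5, the probability that some chosen pair has $|\rho|_\vartheta\le2\varepsilon$ is at most

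$$2\exp\big(\lambda^{p-1/3}-\lambda^{p-1/4}/C\big),$$

which is summable in $\lambda$. By the Borel–Cantelli lemma, almost surely, for every $M$ and $j$, this happens for only finitely many $\lambda$. Also $\int e^{\beta_0|z|}|\rho|<\infty$ almost surely, because $\beta>\beta_0$.

Fix a realization with these properties and with $\rho\ge0$. Constants may now depend on it. For two pairs in one cell, Lemma 3 gives

$$\big||\rho|_\vartheta-|\rho|_{\vartheta'}\big|\le C\lambda^{1-A}+4\int_{|y|>L}\rho=o(\varepsilon).$$

Therefore, for large $\lambda$,

$$|\rho|_\vartheta>\varepsilon\qquad\text{for every curved pair }\vartheta. \tag{9}$$

**The map $h$ is nearly linear.** Take any model with $\tilde f\in\mathcal F_M$, and put $\delta=\max_jd_{\rm BL}(P_j,\tilde P_j)$. Suppose that $\delta\le\lambda^{-A}$ with $\lambda$ large. For $\vartheta=(\tilde f,\tilde\nu_j)$ and $F\in\mathcal T$,

$$\int\mathcal BF\,d\mu=\int F\circ\tilde g\,dP_j-\int F^*\circ\tilde g\,dP_0,\qquad F^*(u)=E\,F(u+\tilde c^j).$$

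The right-hand side vanishes if $P_j,P_0$ are replaced by $\tilde P_j,\tilde P_0$. Both integrands are bounded by one and $C\lambda$-Lipschitz. So $|\rho|_\vartheta\le C\lambda\delta<\varepsilon$. By (9), the pair is not curved, for any $j$.

The functions $1$ and $\xi_l/\xi_k$, $l\ne k$, are linearly independent on $[1,2]^p$. Hence, on the ball $|z|\le R$, for every $q$ and every target set $S$,

$$\Gamma^l_{kq}=O(\sqrt\sigma)\quad(k\in S,\ l\ne k),\qquad\quad \sum_{k\in S}\alpha_k\Gamma^k_{kq}=O(\sqrt\sigma).$$

Every $k$ lies in some target set, and $\Gamma^l_{kq}=\Gamma^l_{qk}$. So the first relation bounds all entries except those of the form $\Gamma^q_{qq}$. The second relation, for a set $S$ containing $q$, then bounds $\Gamma^q_{qq}$. Thus $|D^2h|\le C\lambda^{-1/(24p)}$ on the ball.

Put $H=Dh(0)$ and $\eta=\lambda^{-\gamma A}$. Since $R=O(\log\lambda)$ and $\gamma A\le1/(36p)$,

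$$|h(z)-Hz|+|Dh(z)-H|\le C\eta\qquad\text{for }|z|\le R. \tag{10}$$

**The matrix $H$ is nearly monomial.** The probability of $|e^j+c^j|>R$ is at most $Ce^{-\beta_0R}\le C\eta$. We compare the characteristic functions of $\tilde g(x)$ under $\tilde P_j$ and under $P_j$, using (10). For $|\xi|\le1$ and $j=0,\dots,J$, this gives

$$\hat{\tilde\mu}(\xi)\,\hat{\tilde\nu}_j(\xi)=\hat\mu(H^T\xi)\,\hat\nu_j(H^T\xi)+O(\eta),$$

where $\hat\nu_0=\hat{\tilde\nu}_0=1$. The matrix $H$ lies in a compact set $\mathcal K$ of invertible matrices that depends only on $f$ and $M$. Choose $\xi_0\le1$ such that $|\hat\mu(H^T\xi)|\ge1/2$ for $|\xi|\le\xi_0$ and all $H\in\mathcal K$. Dividing by the relation for $j=0$ gives

$$\hat{\tilde\nu}_j(\xi)=\hat\nu_j(H^T\xi)+O(\eta),\qquad|\xi|\le\xi_0.$$

Each $\tilde\nu_j$ is a product measure, so $\Phi(H)\le C\eta$. By Lemma 6, $H=\Pi+O(\eta)$ for a monomial matrix $\Pi$.

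**The cycle-product removes the permutation.** This step is the argument of [1], with error terms. Let $t_k=\Pi_{k,\pi(k)}$ be the nonzero entries of $\Pi$. The matrices $D=Dg(0)$ and $\tilde D=D\tilde g(0)=HD$ have unit diagonals, so

$$1=t_kD_{\pi(k),k}+O(\eta),\qquad \tilde D_{k,\pi(k)}=t_k+O(\eta).$$

Thus $\tilde D_{k,\pi(k)}D_{\pi(k),k}=1+O(\eta)$. If $\pi$ had a cycle of length at least two, multiplying along it would give

$$1-C\eta\le\mathit{CP}(D\tilde f(0))\,\mathit{CP}(Df(0))\le\mathit{CP}(Df(0)).$$

This is false for large $\lambda$, as $\mathit{CP}(Df(0))<1$. So $\pi$ is the identity, $t_k=1+O(\eta)$, and $H=I+O(\eta)$.

**Conclusion.** We have $f-\tilde f=(h-\mathrm{id})\circ g$. Where $|g(x)|\le R$, this function and its derivative are at most $C\eta(1+|x|)$ by (10). Elsewhere they are at most $C(1+|x|)$, and $|x|\ge R/C$, so the weight $e^{-|x|^2}$ makes them $O(\eta)$. We have shown that, for all large $\lambda$,

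$$\delta\le\lambda^{-A}\quad\text{implies}\quad\|\tilde f-f\|\le C\lambda^{-\gamma A}.$$

For small $\delta>0$, take $\lambda=\lfloor\delta^{-1/A}\rfloor$. For $\delta=0$, let $\lambda\to\infty$. For $\delta$ bounded away from zero, use that $\|\tilde f-f\|$ is bounded on $\mathcal F_M$. This proves (ii).

Every model belongs to some $\mathcal F_M$. So $\delta=0$ forces $\tilde f=f$, and then $\tilde\mu=\mu$ and $\hat\mu\,\hat{\tilde\nu}_j=\hat\mu\,\hat\nu_j$. The real analytic function $\hat\mu$ is nonzero on a dense set, so $\tilde\nu_j=\nu_j$. This proves (i). ∎
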